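# Square-Root Regret in Adaptive Linear Control Is Special to Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online control of an unknown linear system with a known convex cost is usually said to have optimal regret of order $\sqrt T$. The lower bound behind this statement concerns quadratic costs, and it has been unclear which other costs share it. For single-input systems and smooth, strongly convex costs $q(x)+r(u)$, we give a complete answer: unless the cost is a quadratic form plus a constant, almost every system can be controlled with logarithmic regret against the best *nonlinear* policy. With several inputs (no more than states) and a quadratic control cost, the same holds for every non-quadratic state cost outside an explicit exceptional class. These results rest on a dichotomy valid for all smooth, strongly convex costs. One algorithm, run on a single trajectory, has regret $(\kappa+o(1))\log T$, with the optimal constant $\kappa$, whenever the graph of the optimal policy lies in no hyperplane through the origin. Otherwise it has regret $\tilde O(\sqrt T)$, and apart from one explicit case $\sqrt T$ is unavoidable.

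## 1 Introduction

### 1.1 Problem statement

A controller for a vehicle, a battery or a chemical process is rarely judged by a purely quadratic criterion. Excursions may be penalized more heavily near a physical limit, or less heavily when outliers are expected. When the dynamics are unknown, one would like to know how this choice affects the price of learning them.

Consider the system
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad x_0=0, \tag{1}$$
with states $x_t\in\mathbb R^n$, inputs $u_t\in\mathbb R^d$ and independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2I_n)$. Write $\theta=[A,B]$ and $z_t=(x_t,u_t)$. The learner knows $\sigma>0$ and a convex cost $c$, but not $\theta$. It chooses $u_t$, possibly at random, from the history up to $x_t$. Its regret is
$$\mathcal R_T(\theta)=\mathbb E_\theta\sum_{t=0}^{T-1}c(z_t)-TJ(\theta),$$
where $J(\theta)$ is the least long-run average cost of any policy, linear or not.

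For quadratic $c$ this is the adaptive linear-quadratic regulator (LQR), whose optimal regret is of order $\sqrt T$ (Simchowitz and Foster, 2020). The same rate is attainable for general convex costs against linear policies (Plevrakis and Hazan, 2020), and is regarded as optimal because LQR is a special case. This leaves two questions open.

- For a *given* non-quadratic cost, is $\sqrt T$ the right rate?
- Faster rates are known in episodic problems under the assumption that the optimal policy excites the system. This assumption concerns the solution of a Bellman equation, and it fails for LQR. For which costs does it hold?

### 1.2 Our contribution

Call $\theta$ *degenerate* if the graph of its optimal policy lies in a hyperplane through the origin, and *exciting* otherwise.

**A classification of costs.** With one input, quadratic forms are the only separable costs, up to additive constants, whose degenerate systems have positive Lebesgue measure (Theorem 3). With $d\le n$ inputs and a quadratic control cost, we prove the analogous statement apart from an explicit class of state costs that we leave undecided (Theorem 4). For example, adding $\epsilon\sqrt{1+|x|^2}$ to an LQR cost, for any $\epsilon>0$, makes every stabilizable system with invertible $A$ and injective $B$ exciting. No constraints on the inputs and no structural knowledge of $\theta$ are involved.

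**Optimal regret in both cases.** One algorithm, which is not told which case holds, has regret $(\kappa(\theta)+o(1))\log T$ on exciting systems and $\tilde O(\sqrt T)$ on all systems (Theorem 1). Lower bounds match the constant in the first case and the exponent in the second (Theorem 2).

### 1.3 Related work

We discuss the closest work here and the wider literature in Section 4.

For unknown linear systems with convex costs, the best previous single-trajectory bounds that we know of are $\tilde O(\sqrt T)$, against linear policy classes (Plevrakis and Hazan, 2020; Simchowitz et al., 2020; Cassel et al., 2022). Those results allow more general costs, hold with high probability and come with efficient algorithms. Ours are instance-dependent, hold in expectation and assume that the optimal policy of a known model can be evaluated. In exchange, the regret is logarithmic and the benchmark is stronger.

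Szpruch et al. (2021) obtain $O(\log^2N)$ regret over $N$ episodes of continuous-time linear-convex control under a self-exploration hypothesis. Wang, Lee, Ziemann and Matni (2025) obtain polylogarithmic regret in episodic nonlinear control when the optimal policy is persistently exciting. Their bound is polynomial in the episode length, and they leave logarithmic dependence on it to future work. We derive excitation from the cost, use no restarts, and identify the optimal constant.

### 1.4 Preliminaries

**Assumption 1.** The cost $c$ is $C^2$ and $\mu I\preceq\nabla^2c\preceq\ell I$ for some $0<\mu\le\ell$.

This assumption holds throughout. Let $\Theta$ be the open set of stabilizable $\theta$. Its complement has measure zero.

**Proposition 1.** For $\theta\in\Theta$ there are a unique number $J$ and a unique strongly convex $C^2$ function $V$, with bounded Hessian and $\min V=0$, such that
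$$J+V(x)=\min_uQ(x,u),\qquad Q(z)=c(z)+W(\theta z),\qquad W(y)=\mathbb E\,V(y+\varepsilon_0). \tag{2}$$
Moreover $J=J(\theta)$, and the minimizer $\pi(x)=\pi_\theta(x)$ is an optimal policy.

The proof is in Appendix F. Put
$$z(x)=(x,\pi(x)),\quad f(x)=\theta z(x),\quad \lambda(x)=\nabla W(f(x)),\quad H(x)=\nabla^2_{uu}Q(z(x)).$$
Thus $\theta$ is degenerate exactly when the subspace
$$N(\theta)=\{(a,b):a^\top x+b^\top\pi(x)=0\text{ for all }x\}$$
is nonzero. The optimal closed loop has a stationary law $\nu$ with positive density (Lemma 1). Hence $\theta$ is exciting exactly when $\Gamma=\int zz^\top d\nu$ is invertible.

The Jacobian $D(x)$ of $\pi_\theta(x)$ with respect to $\operatorname{vec}\theta$ exists (Lemma 3). In particular $\pi_\theta$ is continuous in $\theta$, so exciting systems form an open set. On this set define
$$\kappa(\theta)=\frac{\sigma^2}2\int\operatorname{Tr}\big[H(x)D(x)(\Gamma^{-1}\otimes I_n)D(x)^\top\big]\,d\nu(x). \tag{3}$$

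## 2 Algorithm

Algorithm 1 applies the optimal policy of the current least-squares estimate. It adds noise only when the data are poorly conditioned. When the proposed input is too large, it falls back for a while on a known stabilizing gain. Let $l_t=\log(t+3)$.

> **Algorithm 1: Certainty equivalent control with exploration on demand**
>
> **Require:** $K_0$ such that $A+BK_0$ has spectral radius below one.
>
> For $t=0,1,2,\dots$:
>
> 1. Compute $G_t=I+\sum_{s<t}z_sz_s^\top$ and $\hat\theta_t=\big(\sum_{s<t}x_{s+1}z_s^\top\big)G_t^{-1}$.
> 2. If no pause is in progress, check that $\hat\theta_t\in\Theta$ and $|\pi_{\hat\theta_t}(x_t)-K_0x_t|\le l_t^2$. If the check fails, start a pause of $\lceil l_t\rceil$ steps, including this one.
> 3. Set $\bar u_t=K_0x_t$ during a pause and $\bar u_t=\pi_{\hat\theta_t}(x_t)$ otherwise.
> 4. Draw $\eta_t\sim\mathcal N(0,(t+1)^{-1/2}I_d)$. Play $u_t=\bar u_t$ if $G_t\succeq\sqrt t\,I$, and $u_t=\bar u_t+\eta_t$ otherwise.

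The ingredients are familiar from LQR. Wang and Janson (2021) analyze stepwise updates with vanishing noise and a fallback gain. Lu and Mo (2023) use a fallback with a dwell time. Probing only when information is lacking goes back to Lai and Wei (1986).

## 3 Theoretical results

### 3.1 Regret for a given system

#### 3.1.1 Upper bounds

**Theorem 1.** Algorithm 1 satisfies $\mathcal R_T(\theta)=O(\sqrt T\log^8T)$ for every $\theta$ stabilized by $K_0$. If $\theta$ is also exciting, then
$$\mathcal R_T(\theta)/\log T\to\kappa(\theta),$$
and for $T\ge2$ this ratio is bounded uniformly on a neighborhood of $\theta$. If $\theta$ is exciting and controllable, then $\kappa(\theta)>0$.

The proof is in Appendix B.

#### 3.1.2 Lower bounds

**Theorem 2.** The following hold for all algorithms, which may depend on $T$.

(a) Let $p$ be a probability density such that $\sqrt p$ is $C^1$ with compact support in the set of exciting systems. Then
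$$\liminf_{T\to\infty}\frac1{\log T}\int\mathcal R_T(\theta)p(\theta)\,d\theta\ge\int\kappa(\theta)p(\theta)\,d\theta .$$

(b) Let $\theta$ be degenerate with $\lambda\not\equiv0$. There are $\Delta$ and $\delta>0$, independent of the algorithm, such that for all large $T$,
$$\max\{\mathcal R_T(\theta),\,\mathcal R_T(\theta+T^{-1/4}\Delta)\}\ge\delta\sqrt T .$$

The proof is in Appendix C. By Theorem 1 and dominated convergence, Algorithm 1 attains equality in (a) for every such prior on whose support $K_0$ is stabilizing.

**Remark 1 (The excluded case).** If $\lambda\equiv0$, then $f$ is constant and $\pi(x)$ minimizes the one-step cost. For a cost $q(x)+r(u)$ this makes $\pi$ constant and forces $A=0$.

### 3.2 Classification of costs

#### 3.2.1 One input

**Theorem 3.** Let $d=1$ and $c(x,u)=q(x)+r(u)$. If $c$ is a quadratic form plus a constant, then every $\theta\in\Theta$ is degenerate. Otherwise almost every $\theta$ is exciting.

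The proof is in Appendix D. A degenerate system has parameter directions that its optimal policy cannot detect, and along them the derivative of the policy has a closed form. If degenerate systems have positive measure, degeneracy must persist to first order in those directions. This gives a differential equation for $r$ whose only admissible solutions are quadratic.

Controllable systems form an open set of full measure, so Theorems 1–3 and Remark 1 give the following.

**Corollary 1.** In the setting of Theorem 3, exactly one of the following holds.

- The cost is a quadratic form plus a constant, and the $\sqrt T$ lower bound holds at every $\theta\in\Theta$ with $A\ne0$.
- On an open set of systems of full measure, Algorithm 1 with any stabilizing $K_0$ has regret $(\kappa(\theta)+o(1))\log T$. The constant is positive, and optimal in the sense of Theorem 2(a).

"Almost every" cannot be replaced by "every". If $r$ is minimized at zero, then stable systems with $B=0$ are degenerate for all $q$.

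#### 3.2.2 Several inputs

Now let $c(x,u)=q(x)+\frac12u^\top Ru$. If $d>n$, the optimal input lies in the range of $R^{-1}B^\top$, so every system is degenerate. The same is true if $d\ge2$ and $q$ is a quadratic polynomial, since $\pi$ is then affine.

Call $q$ *split* if both of the following hold.

1. It is a quadratic polynomial plus a function of at most $2d-2$ linear forms.
2. There are directions $v,w$ such that $\partial_vq$ is real-analytic, neither $\partial_vq$ nor $\partial_wq$ is affine, and $\partial_v\partial_wq$ is constant.

**Theorem 4.** Let $d\le n$ and $c(x,u)=q(x)+\frac12u^\top Ru$.

(a) If $\partial_v\partial_wq$ is non-constant for all nonzero $v,w$, then every $\theta\in\Theta$ with $A$ invertible and $B$ injective is exciting.

(b) If $q$ is neither a quadratic polynomial nor split, then almost every $\theta$ is exciting.

The proof is in Appendix E.

**Remark 2 (Examples).** Part (a) applies to a quadratic plus $\epsilon\sqrt{1+|x|^2}$. The Hessian of the second term vanishes at infinity, so a constant mixed derivative of it must be zero. That requires $v^\top w=0$ and $(v^\top x)(w^\top x)\equiv0$, which is impossible.

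Part (b) covers every non-quadratic $q$ that is quadratic on some open set, since an analytic function that is affine on an open set is affine. This includes soft state constraints and $C^2$ Huber-type penalties added to a quadratic. It also covers $\sum_iq_i(x_i)$ when more than $2d-2$ summands are non-quadratic.

## 4 Detailed review of related work

**Uninformative optimal policies.** Polderman (1986) showed that closed-loop identification does not suffice for optimal LQ control. Parameter directions invisible under the optimal gain drive the lower bounds of Simchowitz and Foster (2020) and Ziemann and Sandberg (2024), and Theorem 2(b) follows their strategy. Wang and Janson (2021) show that these are the slowly estimated directions, and differentiate the optimal gain along them. We use the corresponding derivative for nonlinear policies to prove rigidity of the cost.

**Logarithmic regret.** LQR admits logarithmic or polylogarithmic regret under suitable prior knowledge of the dynamics (Faradonbeh et al., 2020; Cassel et al., 2020). Liu (2026) studies the boundary between the two rates in structured LQR, and Vignola et al. (2026) obtain polylogarithmic regret for a special class of LQR problems. These works keep the cost quadratic. Exact logarithmic constants are classical for minimum-variance regulation (Lai, 1986).

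**Nonlinearity as exploration.** Schiffer and Janson (2025) show that the nonlinearity imposed by safety constraints speeds up estimation in scalar LQR, and use this to prove $\tilde O(\sqrt T)$ regret. Guo et al. (2021) prove Lipschitz dependence of optimal feedback on the parameters in finite-horizon linear-convex problems. Lemma 3 is an average-cost counterpart that also gives differentiability.

## 5 Discussion

With one input, the $\sqrt T$ barrier of adaptive LQR disappears on almost every system under any separable, smooth and strongly convex departure from a quadratic form. Several questions remain.

1. **Split costs.** We conjecture that Theorem 4(b) also holds for split costs, but have not proved it. An undecided example is $\sum_i(x_i^2+\log\cosh x_i)$ with $d=n\ge2$.
2. **Finite horizons.** The onset of the logarithmic regime depends on $\Gamma$, and may be late for nearly quadratic costs. The crossover from $\sqrt T$ remains to be quantified.
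3. **Computation and noise.** We assume exact planning and a known Gaussian noise law. Outside LQR the optimal policy depends on that law, so learning it may change $\kappa$.

## A Preliminaries

### A.1 Notation

The symbol $|\cdot|$ is the Euclidean or Frobenius norm. Constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They depend on the problem, and in Appendix B on $K_0$, but not on time or otherwise on the algorithm. Except in Appendix C.2, they can be chosen uniformly near $\theta$.

We assume $c\ge0$ without loss of generality, and extend the noise sequence to negative times. Events indexed by $t$ hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(t^{-k})$ for every $k$.

The first-order and envelope conditions for (2) are
$$(\nabla V(x),0)=\nabla c(z(x))+\theta^\top\lambda(x). \tag{4}$$
Appendix F shows that $\mu I\preceq\nabla^2V\preceq CI$, that $\nabla\pi=-H^{-1}\nabla^2_{ux}Q$ is bounded, and that $|z(x)|+|\nabla V(x)|+|\lambda(x)|\le C(1+|x|)$.

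Define $\mathcal A(x,e)=Q(x,\pi(x)+e)-Q(x,\pi(x))$. Then
$$\tfrac\mu2|e|^2\le\mathcal A(x,e)\le C|e|^2,\qquad \mathcal A(x,e)=\tfrac12e^\top H(x)e+o(|e|^2). \tag{5}$$
For any algorithm, put $e_t=u_t-\pi(x_t)$, $\alpha_t=\mathbb E\mathcal A(x_t,e_t)$ and $Y_t=\sum_{s=0}^{t-1}\varepsilon_sz_s^\top$.

We use two standard facts about a continuous function of polynomial growth. Its Gaussian convolution is real-analytic, and that convolution determines the function.

### A.2 Lemmas

**Lemma 1.** The following hold for every algorithm.

(a) For $s<t$,
$$|x_t|\le C\rho^{t-s}|x_s|+C\sum_{j=s}^{t-1}\rho^{t-j}(1+|\varepsilon_j|+|e_j|).$$

(b) There is a stationary solution of $x^*_{t+1}=f(x^*_t)+\varepsilon_t$ that is a fixed function of the past noise. Its law $\nu$ has a positive density and all moments. With $z^*_t=z(x_t^*)$,
$$\mathbb E|z_t-z_t^*|^2\le C\rho^t+C\sum_{j=0}^t\rho^{t-j}\mathbb E|e_j|^2 .$$

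(c) $\sum_{t<T}(1-\rho^{T-1-t})\alpha_t-C\le\mathcal R_T\le\sum_{t<T}\alpha_t+C$.

(d) For each ball $U$ and each $M$ there is $C$ such that, for every interval $I$ of $m$ steps,
$$\mathbb P\Big(\sum_{t\in I}|z_t|\le Mm,\ \ \#\{t\in I:x_{t+1}\in U\}<m/C\Big)\le e^{-m/C}.$$

**Lemma 2.** Let $Y^*_t=\sum_{s=0}^{t-1}\varepsilon_sz_s^{*\top}$. Then $(x_t^*,\operatorname{vec}Y_t^*/\sqrt t)\Rightarrow(X,Z)$, where $X\sim\nu$ and $Z\sim\mathcal N(0,\sigma^2\Gamma\otimes I_n)$ are independent. Each moment of $Y_t^*/\sqrt t$ is bounded in $t$.

**Lemma 3.** Both $\pi_\theta(x)$ and $\nabla V_\theta(x)$ are differentiable in $\theta$. The derivatives are jointly continuous in $(\theta,x)$ and bounded by $C(1+|x|)$. Their values $\dot\pi$ and $g$ in a direction $\Delta=[\Delta_A,\Delta_B]$ satisfy
$$(g,0)=\nabla^2Q(z)\,(0,\dot\pi)+\Delta^\top\lambda+\theta^\top\big[\nabla^2W(f)\Delta z+\bar g(f)\big], \tag{6}$$
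where $\bar g(y)=\mathbb Eg(y+\varepsilon_0)$ has a symmetric Jacobian. If $\Delta z(x)=0$ for all $x$, then
$$\dot\pi(x)=-H(x)^{-1}\Delta_B^\top\lambda(x). \tag{7}$$

It follows that $H$ is jointly continuous, and that the expansion in (5) is locally uniform in $(\theta,x)$.

**Lemma 4.** For almost every degenerate $\theta$ and every $(a,b)\in N(\theta)$, each component of $(b^\top H^{-1}b)\,\lambda$ is a linear combination of the components of $z(\cdot)$.

**Lemma 5.** If $\theta$ is controllable, then $D\not\equiv0$.

### A.3 Proof dependencies

The existence part of Proposition 1 comes first. Lemmas 1–5 are then proved in order in Appendix G. Uniqueness and optimality in Proposition 1 use only Lemma 1 and the first step of Lemma 3, which apply to any solution of (2) of the stated kind.

## B The proof of Theorem 1

### B.1 Proof outline

We first show that the estimates converge on every system, so that pauses become rare. On an exciting system the Gram matrix then grows linearly, and exploration stops. Finally we show that $t\alpha_t\to\kappa$. Throughout, $t$ is large.

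### B.2 Convergence rate of $\hat\theta_t$

We have $|u_s-K_0x_s|\le l_s^2+|\eta_s|$, and $K_0$ is stabilizing. So every $L^k$ norm of $z_t$ is $O(l_t^2)$. Also, w.o.p.,
$$|\varepsilon_s|\le l_t,\qquad|\eta_s|\le l_t(s+1)^{-1/4},\qquad|z_s|\le Cl_t^2\qquad\text{for all }s\le t .$$

We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that for predictable vectors $y_s$ and conditionally $\tau$-sub-Gaussian scalars $\xi_s$, with probability at least $1-\delta$, all partial sums satisfy
$$\mathcal S:=\Big|\big(I+\textstyle\sum y_sy_s^\top\big)^{-1/2}\sum y_s\xi_s\Big|^2\le\tau^2\Big(\log\det\big(I+\sum y_sy_s^\top\big)+2\log\frac1\delta\Big).$$
Take $\delta=e^{-l_t^2}$. Apply this coordinatewise to $\varepsilon_s$ with $y_s=z_s$, and to $\eta_s$ with $y_s=(x_s,\bar u_s)$ over $s\in[t/2,t)$. In each case $\mathcal S\le Cl_t^2$ w.o.p.

Completing the square gives, for every vector $h$,
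$$|h|^2+\sum(h^\top y_s+\xi_s)^2\ge\sum\xi_s^2-\mathcal S. \tag{8}$$
By Gaussian concentration, $\sum_{s<t-1}\varepsilon_s\varepsilon_s^\top\succeq tI/C$ and $\sum_{t/2\le s<t}\eta_s\eta_s^\top\succeq\sqrt tI/C$ w.o.p.

We claim that $G_t\succeq\sqrt tI/(Cl_t^4)$ w.o.p. This is clear if $G_s\succeq\sqrt sI$ for some $s\in[t/2,t)$. Otherwise noise is added at every such $s$. For every unit vector $(a,b)$, (8) then gives
$$\sum_{s<t}(a^\top x_s+b^\top u_s)^2\ge|b|^2\sqrt t/C-1 .$$
Applied to (1), it also gives $\sum_{s<t}(a^\top x_s)^2\ge|a|^2t/C$, and hence
$$\sum_{s<t}(a^\top x_s+b^\top u_s)^2\ge|a|^2t/C-C|b|^2tl_t^4 .$$
Use the second bound when $|b|^2l_t^4$ is below a small constant, and the first otherwise. This proves the claim.

Since $\hat\theta_t-\theta=(Y_t-\theta)G_t^{-1}$, we obtain $|\hat\theta_t-\theta|^2\le Cl_t^6/\sqrt t$ w.o.p.

### B.3 Pauses are rare

W.o.p., the preceding bounds hold at every $s\in[t/2,t]$. By Lemma 3, at unpaused steps in this interval,
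$$|e_s|\le C|\hat\theta_s-\theta|(1+|x_s|)+|\eta_s|\le1 .$$
Moreover, a pause can start only if $|x_s|\ge l_t^2/C$.

A full pause ends with $|x|\le Cl_t$, by stability of $A+BK_0$. So does a run of $\lceil l_t\rceil$ unpaused steps, by Lemma 1(a). One of these is completed within the first $3\lceil l_t\rceil$ steps of the interval. From then on, Lemma 1(a) and induction show that $|x_s|\le Cl_t$ and that no pause starts.

Thus, w.o.p., step $t$ is unpaused and $|e_t|^2\le Cl_t^8/\sqrt t$. On the complementary event we use Cauchy–Schwarz and the $L^k$ bounds. This gives $\mathbb E|e_t|^2\le Cl_t^8/\sqrt t$, and Lemma 1(c) proves the first assertion.

The same argument bounds each moment of $e_t$ uniformly in $t$. By Lemma 1(a), the same is true of $z_t$.

### B.4 Linear growth of the Gram matrix

Let $\theta$ be exciting. Choose $y_1,\dots,y_{n+d}$ such that the vectors $z(y_i)$ are linearly independent, and take small disjoint balls $U_i\ni y_i$.

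W.o.p., $e_s\to0$ uniformly on $[t/2,t]$, and $\sum_{t/2\le s<t}|z_s|\le Ct$ by Lemma 1(a). By Lemma 1(d), each $U_i$ is then visited at least $t/C$ times in $[t/2,t)$. At such a visit, $z_s$ is close to $z(y_i)$.

Grouping the visits into tuples with one from each ball gives $G_t\succeq tI/C$. Hence, w.o.p.,
$$u_t=\pi_{\hat\theta_t}(x_t),\qquad|e_t|\le C(1+|x_t|)(1+|Y_t|)/t. \tag{9}$$

### B.5 The exact constant

Burkholder's inequality bounds each moment of $Y_t/\sqrt t$. By (5) and (9), $t\mathcal A(x_t,e_t)$ is therefore bounded in $L^2$, locally uniformly in $\theta$. With Lemma 1(c), this gives the uniform bound in the theorem.

By Lemma 1(b), $z_t-z_t^*\to0$ in $L^2$. Hence $(Y_t-Y_t^*)/\sqrt t\to0$ in $L^2$, and $G_t/t\to\Gamma$ in probability by the ergodic theorem. Lemma 2 now gives
$$\big(x_t,\ \sqrt t\operatorname{vec}(\hat\theta_t-\theta)\big)\Rightarrow(X,Z'),$$
where $Z'\sim\mathcal N(0,\sigma^2\Gamma^{-1}\otimes I_n)$ is independent of $X$. By Lemma 3 and (5),
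$$t\mathcal A(x_t,e_t)\Rightarrow\tfrac12Z'^\top D(X)^\top H(X)D(X)Z' .$$
The limit has mean $\kappa$, so uniform integrability gives $t\alpha_t\to\kappa$. Lemma 1(c) yields $\mathcal R_T/\log T\to\kappa$. Positivity of $\kappa$ follows from Lemma 5, because $D$ is continuous and $\nu$ has full support. ∎

## C The proof of Theorem 2

### C.1 The logarithmic bound

We adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Expectations now include $\theta\sim p$. We may restrict to a subsequence of horizons along which the averaged regret is $O(\log T)$.

By Lemma 1(c),
$$\sum_{t\le T/2}\alpha_t\le(1+o(1))\int\mathcal R_T\,p\,d\theta+C .$$
By Lemma 1(b), it follows that $\sum_{t\le T/2}\mathbb E|z_t-z^*_t|^2=O(\log T)$.

Call $t\in[\log^3T,T/2]$ *good* if $\mathbb E|z_t-z_t^*|^2\le1/\log T$. All but $O(\log^2T)$ times in this range are good, so $\sum_{t\text{ good}}1/t=(1-o(1))\log T$. It suffices to prove $\liminf t\alpha_t\ge\int\kappa p$ along any sequence of good times $t=t(T)$.

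Along such a sequence $\mathbb E|e_t|^2\to0$, because $\pi$ is Lipschitz. The joint law of $\theta$ and the history through $u_t$ has score
$$\mathsf s=\nabla\log p(\theta)+\sigma^{-2}\operatorname{vec}Y_t .$$
The prior has finite Fisher information, and $\mathbb E|Y_t-Y_t^*|^2=O(\log T)=o(t)$. By Lemma 2, $(\theta,x_t,\mathsf s/\sqrt t)\Rightarrow(\theta,X,Z/\sigma^2)$, and $|\mathsf s|^2/t$ is uniformly integrable.

Let $\Psi(\theta,x)$ be a smooth, compactly supported function with values in $\mathbb R^{d\times n(n+d)}$, evaluated below at $(\theta,x_t)$. Integration by parts in $\theta$, with the history fixed, gives
$$\mathbb E[e_t^\top\Psi\mathsf s]=\mathbb E\operatorname{Tr}(\Psi D^\top)-\mathbb E[e_t^\top\operatorname{div}_\theta\Psi].$$
The last term tends to zero.

Let $\mathcal A^*(x,\cdot)$ be the convex conjugate of $\mathcal A(x,\cdot)$. By (5), $0\le\mathcal A^*(x,y)\le|y|^2/(2\mu)$, and $\mathcal A^*(x,y)=\frac12y^\top H^{-1}y+o(|y|^2)$ locally uniformly. Fenchel's inequality gives
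$$t\alpha_t\ge\mathbb E[e_t^\top\Psi\mathsf s]-t\,\mathbb E\mathcal A^*(x_t,\Psi\mathsf s/t).$$
Therefore, with the expectation now over $(\theta,X)$,
$$\liminf t\alpha_t\ge\mathbb E\Big[\operatorname{Tr}(\Psi D^\top)-\frac1{2\sigma^2}\operatorname{Tr}\big(H^{-1}\Psi(\Gamma\otimes I_n)\Psi^\top\big)\Big].$$
Let $\Psi$ tend in $L^2$ to $\sigma^2HD(\Gamma^{-1}\otimes I_n)$. This is possible because $\Gamma^{-1}$ is locally bounded on the exciting set, by B.4 and B.5. The right side tends to $\int\kappa p$. ∎

### C.2 The square-root bound

Take a nonzero $(a,b)\in N(\theta)$. Necessarily $b\ne0$. Choose $\bar x$ with $\lambda(\bar x)\ne0$, and set
$$\Delta=\lambda(\bar x)[a^\top,b^\top],\qquad\theta'=\theta+T^{-1/4}\Delta .$$
By (7), $\dot\pi(\bar x)=-|\lambda(\bar x)|^2H(\bar x)^{-1}b\ne0$. So there is a ball $U$ on which $|\pi_{\theta'}-\pi_\theta|^2\ge1/(C\sqrt T)$ for all large $T$.

Suppose both regrets are below $\delta\sqrt T$, where $\delta\le1$. Let $m=\lfloor T/2\rfloor$ and $L=\sum_{t\le m}|u_t-\pi_\theta(x_t)|^2$, and define $L'$ in the same way with $\theta'$. For large $T$, Lemma 1(c) bounds both $\mathbb E_\theta L$ and $\mathbb E_{\theta'}L'$ by $C\delta\sqrt T$.

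Since $\Delta z_t=\lambda(\bar x)b^\top e_t$, the laws of $(z_0,\dots,z_m)$ satisfy
$$\mathrm{KL}(\mathbb P_\theta\Vert\mathbb P_{\theta'})=\frac1{2\sigma^2\sqrt T}\sum_{t<m}\mathbb E_\theta|\Delta z_t|^2\le C\delta .$$

By Lemma 1(a), $\mathbb E_\theta\sum_{t<m}|z_t|\le Cm$. Markov's inequality and Lemma 1(d) show that, with $\mathbb P_\theta$-probability at least $0.9$, the ball $U$ is visited at least $T/C$ times by time $m$. On that event $L+L'\ge2\delta_1\sqrt T$, where $\delta_1>0$ does not depend on $\delta$. Consequently
$$\mathbb P_\theta(L'\ge\delta_1\sqrt T)\ge0.9-C\delta/\delta_1,\qquad\mathbb P_{\theta'}(L'\ge\delta_1\sqrt T)\le C\delta/\delta_1 .$$
For small $\delta$ this contradicts Pinsker's inequality. ∎

## D The proof of Theorem 3

If $c$ is a quadratic form plus a constant, the Riccati equation gives a solution of (2) with a linear policy. Every system is then degenerate.

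Conversely, suppose degenerate systems have positive measure. Choose one at which Lemma 4 applies, with $A$ invertible and $B\neq0$. Since $d=1$, we have $\pi(x)=k^\top x$ for some $k$. Put $L=A+Bk^\top$.

The input block of (4) and its derivative are
$$r'(k^\top x)+B^\top\nabla W(Lx)=0,\qquad r''(k^\top x)\,k+L^\top\nabla^2W(Lx)B=0. \tag{10}$$
If $Lh=0$, the second identity gives $k^\top h=0$, so $Ah=0$ and $h=0$. Thus $L$ is invertible and
$$\nabla^2W(Lx)B=-r''(k^\top x)L^{-\top}k .$$
It follows that $k\ne0$ and
$$H(x)=(1-k^\top L^{-1}B)\,r''(k^\top x). \tag{11}$$

All components of $z(\cdot)$ are linear. So Lemma 4 gives $\lambda(x)=H(x)Mx$ for a constant matrix $M$. Substitute this and (11) into the first identity of (10), at $x=uk/|k|^2$. For some constant $\beta$,
$$r'(u)=\beta\,u\,r''(u)\qquad\text{for all }u\in\mathbb R .$$
Hence $r'(0)=0$. Dividing by $u$ and letting $u\to0$ gives $\beta=1$, since $r''(0)>0$. Then $r'(u)/u$ has zero derivative on each half-line, so $r'(u)=r''(0)u$.

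By (11), $H$ is constant. Therefore $\lambda$ is linear, and so is $\nabla W=\lambda\circ L^{-1}$. Since Gaussian convolution is injective, $\nabla V$ is linear too. Finally, (4) shows that $\nabla q=\nabla V-A^\top\lambda$ is linear. So $c$ is a quadratic form plus a constant. ∎

## E The proof of Theorem 4

Let $\theta$ be degenerate, with $A$ invertible and $B$ injective. Put $\Xi=BR^{-1}B^\top$.

### E.1 Three subspaces

By (4), $Ax=f(x)+\Xi\lambda(x)$. Conversely, given $y$, set
$$x=\chi(y):=A^{-1}(y+\Xi\nabla W(y)),\qquad u=-R^{-1}B^\top\nabla W(y).$$
Then $Ax+Bu=y$, and $u$ satisfies the first-order condition at $x$. So $f$ is a diffeomorphism with inverse $\chi$. The map $\chi$ is real-analytic, and hence so are $f$ and $\lambda$.

Let $S_V$, $S_q$ and $S_\lambda$ be the subspaces of vectors $v$ for which $\nabla^2V(x)v$, $\nabla^2q(x)v$ and $\nabla\lambda(x)v$, respectively, do not depend on $x$. By injectivity of Gaussian convolution, $v\in S_V$ exactly when $\nabla^2W\,v$ is constant, and the two constants then agree. We establish four facts.

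**(i) $S_V\ne\{0\}$.** Take a nonzero $(a,b)\in N(\theta)$ and put $\beta(x)=H(x)^{-1}b\ne0$. Since $\nabla\pi=-H^{-1}B^\top\nabla^2W(f)A$, differentiating $a^\top x+b^\top\pi(x)=0$ gives
$$\nabla^2W(f(x))B\beta(x)=A^{-\top}a .$$
Hence $b=H\beta=R\beta+B^\top A^{-\top}a$, so $\beta$ is constant. As $f$ is onto, $B\beta$ is a nonzero element of $S_V$.

**(ii) $\nabla f$ restricts to a constant isomorphism from $S_\lambda$ to $S_V$.** If $w\in S_\lambda$, then $v=\nabla f\,w=Aw-\Xi\nabla\lambda\,w$ is constant, and so is $\nabla^2W(f)v=\nabla\lambda\,w$. Conversely, if $v\in S_V$, then $w=\nabla\chi\,v$ is constant, and so is $\nabla\lambda\,w=\nabla^2W(f)v$.

**(iii) A vector in two of the three subspaces lies in the third.** This follows from the derivative of (4),
$$\nabla^2V=\nabla^2q+A^\top\nabla\lambda. \tag{12}$$

**(iv) If $v\in S_V$ and $w\in S_\lambda$, then $\partial_v\partial_wq$ is constant and $\partial_vq$ is real-analytic.** The first claim follows from (12) and the symmetry of $\nabla^2V$. The second follows from $\partial_vq=\partial_vV-(Av)^\top\lambda$, since $\partial_vV$ is affine.

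Facts (i), (ii) and (iv) prove part (a).

### E.2 The case $S_V=S_\lambda$

Suppose $q$ is not a quadratic polynomial, and fix a nonzero $e\perp S_q$. We show that $S_V=S_\lambda$ only on a null set of the systems under consideration.

In that case, (i) and (ii) give a nonzero $w$ in the complexification of $S_V$ with $\nabla f\,w=\omega w$ and $\omega\ne0$. By (iii), $e^\top w=0$. With $h=\nabla^2V\,w$ and $Q_0=\nabla^2q(0)$, we have
$$Aw=\omega(w+\Xi h),\qquad h=Q_0w+\omega A^\top h. \tag{13}$$
Equivalently, $(w,h)$ is an eigenvector, with eigenvalue $1/\omega$, of the invertible matrix
$$\mathcal M=\begin{bmatrix}A^{-1}&A^{-1}\Xi\\Q_0A^{-1}&A^\top+Q_0A^{-1}\Xi\end{bmatrix}.$$
By the Hautus test, an eigenvector with $e^\top w=0$ exists exactly when the observability matrix of $([e^\top,0],\mathcal M)$ is singular. Its determinant is a rational function of $\theta$. It suffices to find one $\theta$ at which this function is nonzero.

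Choose coordinates with $e^\top w=w_1$. Let $A$ be an invertible companion matrix, so that $(Aw)_i=w_{i+1}$ for $i<n$. Let the first column of $B$ be the last basis vector, and the other columns zero. Then (13) and $w_1=0$ force $w=0$. It follows that $B^\top h=0$ and $h=\omega A^\top h$, so $h=0$ by controllability. Hence the determinant is nonzero at this $\theta$.

### E.3 Concluding the proof of (b)

Suppose degenerate systems have positive measure and $q$ is not a quadratic polynomial. By E.2, we can choose $\theta$ as above such that $S_V\ne S_\lambda$ and Lemma 4 applies.

The two subspaces have equal dimension by (ii). By (iii), neither is contained in $S_q$. Choosing $v\in S_V\setminus S_q$ and $w\in S_\lambda\setminus S_q$, fact (iv) gives condition 2 in the definition of a split cost.

By the proof of (i), $b^\top H^{-1}b$ is a positive constant. Lemma 4 therefore puts every component of $\lambda$ in the span of the components of $z(\cdot)$. This span contains the linear functions and has dimension at most $n+d-1$. So the matrices $A^\top(\nabla\lambda(x)-\nabla\lambda(0))$ have their ranges in one subspace of dimension at most $d-1$.

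These matrices are symmetric by (12), so $S_\lambda$ has codimension at most $d-1$. The same holds for $S_V$. Thus $S_q\supseteq S_V\cap S_\lambda$ has codimension at most $2d-2$.

The difference between $q$ and its second-order Taylor polynomial at zero is invariant under translations in $S_q$. This gives condition 1, so $q$ is split. ∎

## F The proof of Proposition 1

Fix $K$ such that $F=A+BK$ is stable throughout a neighborhood of $\theta$. Put $P=\ell\sum_{j\ge0}(F^j)^\top(I+K^\top K)F^j$. For $\gamma\in(0,1]$, let
$$\mathcal T_\gamma v(x)=\min_uQ_v(x,u),\qquad Q_v(z)=c(z)+\gamma\,\mathbb Ev(\theta z+\varepsilon_0).$$

Suppose $v$ and $\frac12x^\top Px-v$ are convex. Then $\mathbb Ev(\cdot+\varepsilon_0)$ is smooth, with Hessian between $0$ and $P$. By the implicit function theorem, $\mathcal T_\gamma v$ is $C^2$, and
$$h^\top\nabla^2(\mathcal T_\gamma v)h=\min_k\,(h,k)^\top\nabla^2Q_v\,(h,k)\in[\mu|h|^2,\ h^\top Ph]. \tag{14}$$
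The upper bound follows by taking $k=Kh$.

For $\gamma<1$, the iterates $\mathcal T_\gamma^j0$ increase. They are bounded by the discounted cost of $u=Kx$, which is at most $C(|x|^2+(1-\gamma)^{-1})$. Being convex, they converge locally uniformly. By dominated convergence and coercivity of $c$, the limit $V_\gamma$ is a fixed point.

Let $m$ minimize $V_\gamma$, and let $u$ be the optimal input at $m$. Then $c(m,u)\le(1-\gamma)V_\gamma(m)\le C$, so $|m|\le C$. Hence $0\le V_\gamma-\min V_\gamma\le C(1+|x|^2)$.

Along a subsequence $\gamma\uparrow1$, these convex functions converge locally uniformly to some $V$, and $(1-\gamma)\min V_\gamma\to J\le C$. The limit solves (2), and (14) gives its regularity and Hessian bounds.

At the minimizer $m$ of $V$ we have $c(z(m))\le J$, so $|z(m)|\le C$. Together with the Hessian bounds, this gives the estimates stated after (4).

Uniqueness follows from the first step of Lemma 3, applied to two solutions with $\theta'=\theta$. By Lemma 1(c), every policy has expected total cost at least $TJ-C$, and $\pi$ has expected total cost at most $TJ+C$. So $J=J(\theta)$. ∎

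## G The proof of lemmas

### G.1 The proof of Lemma 1

**(a)** Strong convexity gives $c(x,u)\ge V(x)/C-C$. By Jensen's inequality and (2),
$$V(f(x))\le W(f(x))=V(x)+J-c(z(x))\le\rho^2V(x)+C .$$
Since $|\nabla V|^2\le CV$, the function $\sqrt V$ is Lipschitz. As $x_{t+1}=f(x_t)+Be_t+\varepsilon_t$,
$$\sqrt{V(x_{t+1})}\le\rho\sqrt{V(x_t)}+C(1+|\varepsilon_t|+|e_t|).$$
Iterate this, and use $|x|/C-C\le\sqrt{V(x)}\le C(1+|x|)$.

**(b)** Let $\Phi(x,y)=\langle x-y,\nabla V(x)-\nabla V(y)\rangle$. It lies between $\mu|x-y|^2$ and $C|x-y|^2$. Subtract (4) at $y$ from (4) at $x$, and take the inner product with $z(x)-z(y)$. This gives
$$\mathbb E\,\Phi(f(x)+\varepsilon_0,f(y)+\varepsilon_0)\le\Phi(x,y)-\mu|x-y|^2\le\rho\,\Phi(x,y). \tag{15}$$

Run the optimal closed loop from zero at time $-m$. By (a) and (15), its value at time $t$ has bounded moments and is Cauchy in $L^2$ as $m\to\infty$. The limit is $x_t^*$. Its law is a Gaussian convolution, so it has a positive density.

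Finally, $\Phi(x+h,y)\le\Phi(x,y)+C|h||x-y|+C|h|^2$. With (15) and Young's inequality, this gives
$$\mathbb E\Phi(x_{t+1},x^*_{t+1})\le\rho\,\mathbb E\Phi(x_t,x_t^*)+C\,\mathbb E|e_t|^2$$
for a larger $\rho<1$. Iterate, and use $|z_t-z_t^*|\le C|x_t-x_t^*|+|e_t|$.

**(c)** If $\mathcal R_T=\infty$, then some $\alpha_t$ is infinite by (a), and there is nothing to prove. Otherwise, with $v_t=\mathbb EV(x_t)$, equation (2) gives
$$\mathbb Ec(z_t)-J=\alpha_t+v_t-v_{t+1}.$$
Summing proves the upper bound.

For the lower bound, choose $\rho$ with $c\ge(1-\rho)V-C$, and let $\omega_t=\rho^{T-1-t}$. Summation by parts gives
$$\sum_{t<T}(1-\omega_t)(\mathbb Ec(z_t)-J)\ge\sum_{t<T}(1-\omega_t)\alpha_t-(1-\rho)\sum_{t<T}\omega_tv_t .$$
Add the inequality $\sum_{t<T}\omega_t(\mathbb Ec(z_t)-J)\ge(1-\rho)\sum_{t<T}\omega_tv_t-C$.

**(d)** If $\sum_{t\in I}|z_t|\le Mm$, then at least $m/2$ steps have $|z_t|\le2M$. At each of them, $x_{t+1}\in U$ has conditional probability at least $1/C$. Apply the Azuma–Hoeffding inequality to the conditionally centered indicators. ∎

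### G.2 The proof of Lemma 2

The vectors $z_s^*\otimes\varepsilon_s$ are stationary, ergodic martingale differences with covariance $\sigma^2\Gamma\otimes I_n$. For such a sequence, $t^{-1/2}$ times the sum of $t$ terms converges to the centered normal law with that covariance (Billingsley, 1961, with the Cramér–Wold device). Burkholder's inequality gives the moment bounds.

For independence we use the truncation argument of Wang and Janson (2021). Let $m=\lfloor\sqrt t\rfloor$, and let $\tilde x_t$ be the optimal closed loop restarted from zero at time $t-m$. It is independent of $Y^*_{t-m}$. Both $\tilde x_t-x_t^*$ and $(Y_t^*-Y^*_{t-m})/\sqrt t$ tend to zero in $L^2$, the first by (15). ∎

### G.3 The proof of Lemma 3

**Lipschitz dependence.** We use a weighted form of the monotonicity method for forward-backward equations (Peng and Wu, 1999). Take nearby $\theta$ and $\theta'$, and put $\Delta=\theta-\theta'$. Run both optimal closed loops from $x$ with the same noise. Write $p_t=\nabla V(x_t)$ and $\lambda_t=\lambda(x_t)=\mathbb E_tp_{t+1}$. Primes refer to $\theta'$, and tildes denote differences, as in $\tilde z_t=z_t-z_t'$.

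By (1) and (4),
$$\tilde x_{t+1}=\theta\tilde z_t+\Delta z_t',\qquad(\tilde p_t,0)=\nabla c(z_t)-\nabla c(z_t')+\theta^\top\tilde\lambda_t+\Delta^\top\lambda_t'. \tag{16}$$
Take $K$ and $F$ as in Appendix F, with $|F^j|\le C\rho^j$. For $\gamma\in[\rho,1)$, let
$$\Vert y\Vert^2=\sum_{t\ge0}\gamma^t\mathbb E|y_t|^2,\qquad m=|\Delta|(\Vert z'\Vert+\Vert\lambda'\Vert).$$
All norms below are finite by Lemma 1(a).

Multiplying the second equation of (16) by $[I,K^\top]$ gives
$$\tilde p_t=F^\top\mathbb E_t\tilde p_{t+1}+O(|\tilde z_t|+|\Delta||\lambda_t'|).$$
Iterate this identity. A forward shift by $j$ steps has norm at most $\gamma^{-j/2}\le\rho^{-j/2}$. Hence
$$\Vert\tilde p\Vert+\Vert\tilde\lambda\Vert\le C(\Vert\tilde z\Vert+m), \tag{17}$$
with $C$ independent of $\gamma$.

Next take the inner product of the same equation with $\tilde z_t$. Put $\phi_t=\mathbb E\langle\tilde x_t,\tilde p_t\rangle$. Since $\tilde x_{t+1}$ is known at time $t$,
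$$\mu\,\mathbb E|\tilde z_t|^2\le\phi_t-\phi_{t+1}+|\Delta|\,\mathbb E\big(|z_t'||\tilde\lambda_t|+|\tilde z_t||\lambda_t'|\big).$$
Multiply by $\gamma^t$ and sum. As $\phi_0=0$,
$$\mu\Vert\tilde z\Vert^2\le(\gamma^{-1}-1)\Vert\tilde z\Vert\Vert\tilde p\Vert+m(\Vert\tilde\lambda\Vert+\Vert\tilde z\Vert).$$
Insert (17) and fix $\gamma$ close enough to one. Then $\Vert\tilde z\Vert+\Vert\tilde p\Vert\le Cm\le C|\Delta|(1+|x|)$. The terms with $t=0$ give
$$|\pi_\theta(x)-\pi_{\theta'}(x)|+|\nabla V_\theta(x)-\nabla V_{\theta'}(x)|\le C|\theta-\theta'|(1+|x|). \tag{18}$$

**Differentiability.** Let $\theta_j\to\theta$ and $\theta_j'=\theta_j+t_j\Delta_j$, with $t_j\downarrow0$ and $\Delta_j\to\Delta$. Let $\dot\pi_j$ and $g_j$ be the corresponding difference quotients of $\pi$ and $\nabla V$. By (18), they are bounded by $C(1+|x|)$. So along a subsequence, the Gaussian convolutions $\bar g_j$ converge locally uniformly, together with their symmetric Jacobians.

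By (18), the Hessians of $W_{\theta_j}$ and $W_{\theta_j'}$ converge locally uniformly to that of $W_\theta$. Subtracting (4) at $\theta_j$ from (4) at $\theta_j'$ therefore gives (6) for $(\dot\pi_j,g_j,\bar g_j)$, up to a locally uniform $o(1)$.

The input block of this equation shows that $\dot\pi_j$ converges locally uniformly. The state block then shows the same for $g_j$. The limits satisfy (6), and $\bar g$ is the convolution of $g$ by dominated convergence.

Multiply (6) by $\nabla z^\top=[I,\nabla\pi^\top]$, which annihilates the first term on the right. This leaves
$$g=(\Delta\nabla z)^\top\lambda+\nabla f^\top\nabla^2W(f)\Delta z+\nabla f^\top\bar g(f). \tag{19}$$

Equation (19) has at most one solution of linear growth. Indeed, the difference $g_0$ of two solutions satisfies $g_0(x)=\mathbb E[(\partial x_t/\partial x)^\top g_0(x_t)]$ along the optimal closed loop started at $x$. By (15) and Fatou's lemma, $\mathbb E|\partial x_t/\partial x|^2\le C\rho^t$. Letting $t\to\infty$ gives $g_0=0$.

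So the limits do not depend on the subsequence and are linear in $\Delta$. Both base points were allowed to move, and the convergence is locally uniform in $x$. Hence the derivatives exist and are jointly continuous.

If $\Delta z\equiv0$, the first two terms of (19) vanish, so $g=0$. The input block of (6) is then (7). ∎

### G.4 The proof of Lemma 4

The sets $\{\dim N(\theta)\ge k\}$ are closed in $\Theta$, so $\Theta_k=\{\dim N(\theta)=k\}$ is Borel. By the Lebesgue density theorem, it suffices to treat a density point $\theta\in\Theta_k$ of $\Theta_k$, with $k\ge1$.

For any $\Delta$ there are $\theta_j=\theta+t_j\Delta_j\in\Theta_k$ with $t_j\downarrow0$ and $\Delta_j\to\Delta$. Every limit point of the subspaces $N(\theta_j)$ has dimension $k$ and lies in $N(\theta)$. So $N(\theta_j)\to N(\theta)$.

Given $(a,b)\in N(\theta)$, choose $(a_j,b_j)\in N(\theta_j)$ converging to it. Then
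$$b_j^\top\,\frac{\pi_{\theta_j}(x)-\pi_\theta(x)}{t_j}=-\frac{a_j^\top x+b_j^\top\pi_\theta(x)}{t_j}.$$
The right side lies in the span of the components of $z(\cdot)$. This span is finite-dimensional, hence closed under pointwise limits. So it contains $b^\top\dot\pi$.

Now take $\Delta=h[a^\top,b^\top]$ with $h\in\mathbb R^n$ arbitrary. Then $\Delta z\equiv0$, and (7) gives $b^\top\dot\pi=-(b^\top H^{-1}b)\,h^\top\lambda$. ∎

### G.5 The proof of Lemma 5

Suppose $D\equiv0$. For every $\Delta$, equation (6) becomes
$$(g,0)=\Delta^\top\lambda+\theta^\top\xi,\qquad\xi=\nabla^2W(f)\Delta z+\bar g(f).$$
Fix a nonzero $b\in\operatorname{range}B$ and take $\Delta=[bw^\top,0]$. The input block gives $B^\top\xi=0$, so $b^\top\xi=0$. Differentiate this at $x=0$, writing $M=\nabla f(0)$ and $y=f(0)$:
$$\big(b^\top\nabla^2W(y)b\big)\,w+M^\top\nabla\bar g(y)\,b=0. \tag{20}$$
Since $w$ is arbitrary, $M$ is invertible.

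Suppose first that $B$ is not onto. Then some $v\notin\operatorname{range}B$ has $Av\in\operatorname{range}B$. Otherwise a dimension count would make $\operatorname{range}B$ invariant under $A$, contradicting controllability.

For $w\perp v$, the state block gives $v^\top g=(Av)^\top\xi=0$, so $v^\top\nabla\bar g=0$. By (20), $M^{-\top}w\perp v$ for all $w\perp v$. Hence $Mv$ is a nonzero multiple of $v$. But $Mv=Av+B\nabla\pi(0)v\in\operatorname{range}B$, a contradiction.

Suppose instead that $B$ is onto, and take $\Delta=\theta$. The input block gives $\lambda+\xi=0$, and the state block then gives $g=0$. So $\nabla W(y)+\nabla^2W(y)y=0$ on the range of $f$. This range has an interior point because $M$ is invertible. By analyticity, $y^\top\nabla W(y)$ is constant on $\mathbb R^n$, which contradicts the strong convexity of $W$. ∎
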